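# A Short Proof of Stability for Chance Constraints with Log-Concave Density in Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Farshbaf-Shaker, Henrion and Hömberg proved that optimal values and solutions of a chance constrained problem in a reflexive Banach space are stable under perturbations of the distribution in a discrepancy distance. They assume a log-concave nominal density, quasiconcave and weakly sequentially upper semicontinuous constraints, a bounded, closed and convex admissible set, a Slater point and a weakly sequentially continuous objective. For part of the result, lower semicontinuity of the objective suffices. We give a short proof of the whole theorem, in which the Robinson–Ursescu Theorem, error bounds and closed graph arguments are replaced by one convex combination and two applications of the Weierstrass Theorem. The same proof covers convex continuous objectives, such as tracking functionals in optimal control.

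**Keywords** Chance constraints · Stability · Log-concave distributions

**Mathematics Subject Classifications (2020)** 90C15 · 90C31 · 49J20

## 1 Introduction

In engineering design and in the control of partial differential equations, a decision $u$ often has to be taken before a random parameter $\xi$ is observed. A chance constraint

$$\mathbb P\big(g(u,\xi,x)\ge 0\quad\forall x\in C\big)\ge p$$

then demands that a system of inequalities, for instance a state bound at all points of a domain, hold with probability at least $p$. Since the law of $\xi$ is usually estimated from data, one needs to know that a small error in this law has a small effect on optimal values and solutions.

For finite-dimensional decisions, this question is studied in [4, 5, 11, 12]. The usual method is to establish a Lipschitz-type property of the feasible set mapping and then to apply results from parametric optimization. A recent alternative, also finite-dimensional, gains stability by relaxing the perturbed problems [14]. The extension to reflexive Banach spaces and arbitrary index sets is the main theorem of Farshbaf-Shaker, Henrion and Hömberg [2, Theorem 1]. Semicontinuity and convexity of chance constraints in infinite dimensions were taken up again in [6, 15], but we know of no other proof of the stability theorem in this generality.

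The proof in [2] applies the Robinson–Ursescu Theorem to an auxiliary multifunction to obtain an error bound (Lemma 3 there). It turns this bound into a Lipschitz estimate for the feasible sets, and it shows that the feasible set mapping has a sequentially closed graph (Lemma 5 there). Three separate arguments with sequences of measures then give the three semicontinuity assertions.

Our purpose is to show that none of these steps is needed. Upper semicontinuity of the optimal value follows by moving one nominal solution slightly towards the Slater point. The other two semicontinuity assertions both come from a single application of the Weierstrass Theorem, to a function that involves only the nominal problem. Beyond basic measure theory and functional analysis, we use only Prékopa's inequality. It is quoted in [2] as well, and its classical proof is included in the Appendix. No result of [2] is used.

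The individual devices are old. The role of strictly feasible points in stability goes back to Evans and Gould [1]. The segment towards a Slater point is used by Hogan [7] and Robinson [10]. For sample approximations of chance constraints, approximability of a solution by strictly feasible points is a hypothesis in [8]. The function to which we apply the Weierstrass Theorem is known in numerical optimization as the improvement function, see e.g. [13]. Our contribution is to reduce the theorem of [2] to these devices.

Section 2 proves two properties of probability functions, and Section 3 proves the theorem. Section 4 describes a control problem for which the new proof gives more than the original statement.

## 2 Semicontinuity and Log-Concavity of Probability Functions

Let $U$ be a Banach space, $C$ any set and $g:U\times\mathbb R^s\times C\to\mathbb R$. As in [2], w.s.u.s. and w.s.l.s. stand for weakly sequentially upper and lower semicontinuous. For $\nu$ in the set $\mathscr P(\mathbb R^s)$ of Borel probability measures, put

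$$H(u):=\{z\in\mathbb R^s\mid g(u,z,x)\ge0\ \ \forall x\in C\},\qquad h_\nu(u):=\nu(H(u))\qquad(u\in U).$$

The assumptions of the theorem do not force $H(u)$ to be a Borel set. To avoid an extra hypothesis, we read $\nu(A)$ as $\sup\{\nu(K)\mid K\subseteq A \text{ compact}\}$ for arbitrary $A\subseteq\mathbb R^s$. By inner regularity, this is the usual value whenever $A$ is $\nu$-measurable.

Apart from this convention, the next two facts are known, see [2, Section 2]. The first proof is the usual Fatou argument (cf. [15, Theorem 3.1]), and the second follows Prékopa [9, Theorem 10.2.1].

**Proposition 1** *If $g(\cdot,z,x)$ is w.s.u.s. for all $z$ and $x$, then $h_\nu$ is w.s.u.s. for every $\nu\in\mathscr P(\mathbb R^s)$.*

*Proof* Let $u_n\rightharpoonup u$. Choose compact sets $K_n\subseteq H(u_n)$ with $\nu(K_n)\ge h_\nu(u_n)-1/n$. If $z$ lies in infinitely many $K_n$, then $g(u,z,x)\ge\limsup_n g(u_n,z,x)\ge0$ for each $x\in C$, so $z\in H(u)$. Hence

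$$h_\nu(u)\ge\nu\Big(\bigcap_m\bigcup_{n\ge m}K_n\Big)\ge\limsup_n\nu(K_n)=\limsup_n h_\nu(u_n).\qquad\square$$

Prékopa's inequality [9, Theorem 4.2.1] states that a measure $\mu\in\mathscr P(\mathbb R^s)$ with a log-concave density satisfies

$$\mu\big((1-\lambda)A+\lambda B\big)\ge\mu(A)^{1-\lambda}\mu(B)^\lambda\qquad(0<\lambda<1).\tag{1}$$

We need it for compact sets $A,B\subseteq\mathbb R^s$, and the Appendix proves it in this form.

**Proposition 2** *If $\mu$ has a log-concave density and $g(\cdot,\cdot,x)$ is quasiconcave for all $x$, then*

$$h_\mu\big((1-\lambda)u+\lambda v\big)\ge h_\mu(u)^{1-\lambda}h_\mu(v)^\lambda\qquad(u,v\in U,\ 0<\lambda<1).$$

*Proof* Let $A\subseteq H(u)$ and $B\subseteq H(v)$ be compact. Each set $\{g(\cdot,\cdot,x)\ge0\}$ is convex, so $(1-\lambda)A+\lambda B\subseteq H((1-\lambda)u+\lambda v)$. Apply (1) and take the supremum over $A$ and $B$. $\square$

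## 3 The Stability Theorem and Its Proof

Let $U_0\subseteq U$, $f:U\to\mathbb R$ and $p\in(0,1)$. Denote by $\mu$ the law of the $s$-dimensional random vector $\xi$, and write $h:=h_\mu$. Thus $h(u)$ is the probability that $g(u,\xi,x)\ge0$ for all $x\in C$. To each $\nu\in\mathscr P(\mathbb R^s)$ belong a feasible set, an optimal value and a solution set:

$$\Phi(\nu):=\{u\in U_0\mid h_\nu(u)\ge p\},\qquad \phi(\nu):=\inf_{\Phi(\nu)}f,\qquad \Psi(\nu):=\{u\in\Phi(\nu)\mid f(u)=\phi(\nu)\}.$$

Here $\inf\emptyset=+\infty$, and $\nu=\mu$ gives the nominal problem. Perturbations are measured in the discrepancy distance of [2],

$$\alpha(\nu_1,\nu_2):=\max\Big\{\sup_{u\in U_0}|h_{\nu_1}(u)-h_{\nu_2}(u)|,\ \sup_{z\in\mathbb R^s}|\nu_1(z+\mathbb R^s_-)-\nu_2(z+\mathbb R^s_-)|\Big\}.$$

All we need to know about it is that

$$|h_\nu(u)-h(u)|\le\alpha(\mu,\nu)\qquad\forall u\in U_0.\tag{2}$$

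**Theorem 1** *Let $U$ be a reflexive Banach space, $C$ any index set and $p\in(0,1)$. Suppose that*

1. *$\mu$ has a log-concave density;*
2. *$g(\cdot,\cdot,x)$ is quasiconcave for each $x\in C$;*
3. *$g(\cdot,z,x)$ is w.s.u.s. for each $z\in\mathbb R^s$ and $x\in C$;*
4. *$U_0$ is convex, closed and bounded;*
5. *$h(\hat u)>p$ for some $\hat u\in U_0$;*
6. *$f$ is w.s.l.s.*

*Then:*

(a) *$\Psi(\nu)\neq\emptyset$ whenever $\alpha(\mu,\nu)<h(\hat u)-p$.*

(b) *$\phi$ is lower semicontinuous at $\mu$.*

*Suppose in addition that $f$ is w.s.u.s., or only that*

$$\limsup_{\lambda\downarrow0}f\big((1-\lambda)u+\lambda\hat u\big)\le f(u)\qquad\forall u\in U_0.\tag{3}$$

*Then also:*

(c) *$\phi$ is upper semicontinuous, and hence continuous, at $\mu$.*

(d) *For each weakly open set $V\supseteq\Psi(\mu)$ there is an $\varepsilon>0$ such that $\Psi(\nu)\subseteq V$ whenever $\alpha(\mu,\nu)<\varepsilon$.*

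Every w.s.u.s. function satisfies (3), because $(1-\lambda)u+\lambda\hat u\to u$ as $\lambda\downarrow0$. So the statement contains all of [2, Theorem 1]. Every convex function $f:U\to\mathbb R$ satisfies (3) too.

*Proof* By reflexivity and 4., the set $U_0$ is weakly sequentially compact. Hence the Weierstrass Theorem applies: a w.s.l.s. real function attains its minimum on every nonempty, weakly sequentially closed subset of $U_0$.

(a) The set $\Phi(\nu)$ contains $\hat u$ by (2), and it is weakly sequentially closed by Proposition 1. So $f$ attains its minimum on it. In particular, $\Psi(\mu)\ne\emptyset$ and $\phi(\mu)$ is finite.

For (b) and (d) we use the following claim. *If $c\in\mathbb R$ and $V$ is a weakly open set containing $\{u\in\Phi(\mu)\mid f(u)\le c\}$, then there is a $\delta>0$ such that*

$$\{u\in\Phi(\nu)\mid f(u)<c+\delta\}\subseteq V\qquad\text{whenever }\alpha(\mu,\nu)<\delta.\tag{4}$$

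Indeed, the function

$$F:=\max\{p-h,\ f-c\}$$

is w.s.l.s. by Proposition 1 and 6. By the assumption on $V$, it is positive on the weakly closed set $U_0\setminus V$. The Weierstrass Theorem gives a $\delta>0$ with $F\ge\delta$ on $U_0\setminus V$ (if this set is empty, any $\delta$ will do). On the other hand, if $\alpha(\mu,\nu)<\delta$, then (2) shows that $F<\delta$ on the left-hand set in (4). This proves the claim.

(b) For any $c<\phi(\mu)$, the claim applies with $V=\emptyset$. It says that $\phi(\nu)\ge c+\delta>c$ whenever $\alpha(\mu,\nu)<\delta$.

(c) Let $u^*\in\Psi(\mu)$ and $\eta>0$. By (3), there is a $\lambda\in(0,1)$ for which $v:=(1-\lambda)u^*+\lambda\hat u\in U_0$ satisfies $f(v)<\phi(\mu)+\eta$. Proposition 2 and 5. give

$$h(v)\ge p^{1-\lambda}h(\hat u)^\lambda>p.$$

If $\alpha(\mu,\nu)<h(v)-p$, then $v\in\Phi(\nu)$ by (2), and so $\phi(\nu)\le f(v)<\phi(\mu)+\eta$.

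(d) Since $V\supseteq\Psi(\mu)$, the claim applies with $c=\phi(\mu)$ and provides a $\delta>0$. By (c), there is an $\varepsilon\in(0,\delta)$ such that $\alpha(\mu,\nu)<\varepsilon$ implies $\phi(\nu)<c+\delta$. For such $\nu$, (4) gives $\Psi(\nu)\subseteq V$. $\square$

The following consequence is obtained in [2, Corollary 1] by a separation argument, for objectives that are both convex and weakly sequentially continuous. Given 6., either property alone is enough.

**Corollary 1** *Assume 1.–6. and (3). If $\alpha(\mu,\nu_n)\to0$ and $u_n\in\Psi(\nu_n)$, then the limit of every weakly convergent subsequence of $(u_n)$ belongs to $\Psi(\mu)$.*

*Proof* After relabelling, let $u_n\rightharpoonup\bar u\in U_0$. Proposition 1 and (2) give $h(\bar u)\ge\limsup_n h(u_n)\ge p$. By 6. and (c), $f(\bar u)\le\liminf_n\phi(\nu_n)\le\phi(\mu)$. $\square$

*Remark 1* The Lipschitz estimate [2, (16)], which is derived there from the Robinson–Ursescu Theorem, was not needed above. It can nevertheless be read off the same segment, in the manner of [10], with an explicit constant. Assume 1.–5. and put $q:=h(\hat u)$. Let $u\in\Phi(\mu)$ and $a:=\alpha(\mu,\nu)\in(0,q-p)$, and set

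$$\lambda:=\frac{\log(1+a/p)}{\log(q/p)}\in(0,1).$$

Proposition 2 gives $h((1-\lambda)u+\lambda\hat u)\ge p(q/p)^\lambda=p+a$, so this point lies in $\Phi(\nu)$ by (2). Therefore

$$\operatorname{dist}(u,\Phi(\nu))\le\lambda\|u-\hat u\|\le\frac{\operatorname{diam}U_0}{p\log(q/p)}\,\alpha(\mu,\nu).$$

## 4 An Example from Optimal Control

Let $U$ be an infinite-dimensional Hilbert space and $D\subseteq\mathbb R^d$ a bounded domain. Suppose that the state is given by a bounded linear operator $S$ from $U\times\mathbb R^s$ into the continuous functions on $\bar D$. Such operators arise from sufficiently regular linear elliptic equations with finitely many random parameters in the source term, cf. [2, Section 4].

Let $\xi$ be a nondegenerate Gaussian vector. For $C\subseteq\bar D$, a bound $\bar y:C\to\mathbb R$, a target $y_d\in L^2(D)$ and $\gamma>0$, put

$$g(u,z,x):=\bar y(x)-S(u,z)(x),\qquad f(u):=\mathbb E\|S(u,\xi)-y_d\|_{L^2(D)}^2+\gamma\|u\|^2.$$

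As in [2], the objective stays fixed while the law in the constraint is perturbed.

The Gaussian density is log-concave and each $g(\cdot,\cdot,x)$ is affine and continuous, so 1.–3. hold. The objective is convex and continuous, so 6. and (3) hold. Thus all four assertions of Theorem 1 are valid for every admissible set $U_0$ satisfying 4. and 5.

However, $f$ is not w.s.u.s. An orthonormal sequence $(e_n)$ converges weakly to $0$, and since the first term of $f$ is w.s.l.s., we have $\liminf_n f(e_n)\ge f(0)+\gamma$. Hence [2, Theorem 1], as stated, yields only (a) and (b) here. The proof in [2] does point out that upper semicontinuity in norm suffices for (c).

## 5 Conclusions

Under the assumptions of [2, Theorem 1], stability rests on two properties of probability functions. They are weakly sequentially upper semicontinuous, and the nominal one exceeds $p$ on the open segment from any feasible point to the Slater point. Given these, the Weierstrass Theorem does the rest, and no regularity theory for multifunctions is required. Upper semicontinuity of the objective is needed only along segments towards the Slater point.

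## Appendix

For completeness, we recall the classical proof of (1) through the Prékopa–Leindler inequality, see e.g. the survey [3]. Nothing in this appendix is new.

**Lemma 1** *Let $0<\lambda<1$, and let $w_0,w_1,w:\mathbb R^s\to[0,\infty)$ be bounded Borel functions with bounded support such that $w((1-\lambda)y+\lambda z)\ge w_0(y)^{1-\lambda}w_1(z)^\lambda$ for all $y,z$. Then $\int w\ge(\int w_0)^{1-\lambda}(\int w_1)^\lambda$.*

*Proof* Let $s=1$ and write $|\cdot|$ for Lebesgue measure. For nonempty compact $A,B\subseteq\mathbb R$, the sum $A+B$ contains $A+\min B$ and $\max A+B$, which share only one point. So $|A+B|\ge|A|+|B|$.

We may assume that neither $w_0$ nor $w_1$ vanishes identically and, after rescaling the three functions, that $\sup w_0=\sup w_1=1$. For $0<t<1$, the sets $\{w_0>t\}$ and $\{w_1>t\}$ are nonempty, and $\{w>t\}$ contains $(1-\lambda)\{w_0>t\}+\lambda\{w_1>t\}$. By inner regularity,

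$$|\{w>t\}|\ge(1-\lambda)|\{w_0>t\}|+\lambda|\{w_1>t\}|.$$

Integration over $t\in(0,1)$ gives $\int w\ge(1-\lambda)\int w_0+\lambda\int w_1\ge(\int w_0)^{1-\lambda}(\int w_1)^\lambda$.

For $s>1$, integrate out the last coordinate. By the case $s=1$, the three resulting functions satisfy the hypotheses on $\mathbb R^{s-1}$. Induction and Fubini's Theorem finish the proof. $\square$

To deduce (1), let $\rho$ be a log-concave density of $\mu$. Set it to zero outside the interior of the convex set $\{\rho>0\}$. This changes $\rho$ only on a null set and preserves log-concavity. It also makes $\rho$ a Borel function, since $\rho$ is continuous on that interior. Now apply Lemma 1 to the log-concave function $\min\{\rho,k\}$ multiplied by the indicator functions of $A$, $B$ and $(1-\lambda)A+\lambda B$, respectively, and let $k\to\infty$.
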